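\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathscr{L}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Sparse Computation of Reaction Coordinates:\\ Uniform Error Bounds and Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bittracher, Mollenhauer, Koltai and Sch\"utte characterized optimal reaction coordinates (RCs) of a reversible Markov process through a loss function. For an $\varepsilon$-lumpable system and one fixed candidate RC, they compared the Monte Carlo variance of this loss with that of a reduced model. We bound the error for all measurable candidates simultaneously. With $M$ starting points drawn from the invariant measure, the expected worst-case error is at most $4\varepsilon+4W/\sqrt M$, where $W$ is a mean width of the reduced transition densities. Neither the dimension of the full system nor the complexity of the candidates enters, and the densities need not be bounded. We show that $W^2$ grows at most linearly in the reduced dimension for Lipschitz reduced models, and is at most $2T\log T$ for Markovian reduced models whose transfer operator has trace $T$. The rate $\varepsilon+W/\sqrt M$ is minimax optimal, even among methods that choose their starting points adaptively.
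\end{abstract}

\section{Introduction}

Beyond a certain lag time, a Markov process with very many degrees of freedom can often be described by a handful of observables, called \emph{reaction coordinates} (RCs). Bittracher, Mollenhauer, Koltai and Sch\"utte~\cite{BMKS} turned the search for these observables into a variational problem. Their loss $\LL(\vartheta)$ of a candidate RC $\vartheta$ is the equilibrium average of a functional $f_\vartheta(x)$ of the transition density $p(x,\cdot)$. Since each density is expensive to obtain, $\LL$ is replaced by the mean $\LL_M$ over $M$ random starting points. The main theorem of that work \cite[Theorem~5.1]{BMKS} states that, for an $\varepsilon$-lumpable system, the variance of $f_\vartheta$ is within $\mathcal O(\varepsilon)$ of the variance of a function on the reduced space.

Two questions remain. First, the reduced variance still involves the level sets of $\vartheta$ in the full space, and no bound for it is given \cite[Remark~5.3]{BMKS}. Second, a variance controls the error for a candidate that is fixed in advance, whereas an optimizer selects its candidate after seeing the data. The first question has an elementary answer that does not use lumpability (Proposition~\ref{prop:single}). The second is where the low-dimensional structure matters, and it is the subject of this article. The results are as follows.

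\paragraph{One sample serves all candidates.}
For every reversible $\varepsilon$-lumpable system we prove
\begin{equation}\label{eq:intro}
\E\,\sup_{\vartheta}\big|\LL_M(\vartheta)-\LL(\vartheta)\big|\le 4\varepsilon+\frac{4W_L}{\sqrt M}.
\end{equation}
The supremum runs over all measurable RCs of all dimensions. The \emph{width} $W_L$ is determined by the reduced invariant measure and the mutual distances of the reduced transition densities.

\paragraph{Explicit dependence on the reduced system.}
An error of $4\varepsilon+\delta$ is reached with $\mathcal O(\Lambda^2r/\delta^2)$ starting points if the reduced densities are a $\Lambda$-Lipschitz function of an $r$-dimensional coordinate of unit total variance. It is reached with $\mathcal O(T\log T/\delta^2)$ points if the reduced model is a Markov process whose transfer operator has trace $T$. From twice the lag time on, a bound of the latter type holds with no assumption on the reduced densities other than square integrability.

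\paragraph{Optimality.}
No method that evaluates $M$ transition densities improves on~\eqref{eq:intro} by more than a universal factor in the worst case, as long as the right-hand side is at most one. In particular, neither of its two terms can be removed.

\paragraph{Guarantees for learned RCs.}
A minimizer of $\LL_M$ over any ansatz class, however large, nearly minimizes $\LL$ over that class.

\medskip
Section~\ref{sec:related} reviews related work. Section~\ref{sec:setting} recalls the framework of~\cite{BMKS}, and Section~\ref{sec:width} introduces the width. Section~\ref{sec:main} contains the upper and lower bounds, Section~\ref{sec:examples} two examples, and Section~\ref{sec:discussion} the remaining questions. The longer proofs are in the appendices.

\section{Related work}\label{sec:related}

\paragraph{Dynamically meaningful RCs.}
The framework of~\cite{BMKS} extends the theory of transition manifolds~\cite{TM}, and its sparse sampling strategy goes back to work on finite chains~\cite{BS}. Since then, Zhang, Guo and Wu~\cite{ZGW} have optimized lumpability and decomposability by flow matching and related them to the reduction of transfer operators. Zhang and Sch\"utte~\cite{ZS} minimize the deviation between the effective and the full dynamics and estimate the errors in timescales and rates. Kozdoba and Mannor~\cite{KM} bound the number of coordinates needed to represent a transfer operator. We are not aware of an earlier bound on the number of starting points that holds uniformly over all RCs, or of a corresponding lower bound.

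\paragraph{Mean widths.}
In compressive sensing, the number of Gaussian measurements is governed by a squared mean width, see for example~\cite{CRPW}. Our width is a sub-Gaussian version of Fernique's functional~\cite{F}, in which the law of the index is prescribed. Liu~\cite{Liu} characterized that functional by a rate-distortion integral and proved a comparison principle for it; see also van Handel~\cite{vH}. To estimate the width we use the mutual information bound of Russo and Zou~\cite{RZ} and its chained form~\cite{AAV,Liu}.

\paragraph{Empirical processes.}
Our uniform error is controlled by an optimal transport problem with an empirical cost. Limit laws for transport problems with estimated costs were obtained in~\cite{HMWM}. Our proof starts with symmetrization and contraction~\cite{LT}, the latter in the form with offsets~\cite{MZ}. The duality between offsets and prescribed index laws also underlies~\cite{vH}. The additional step is an averaging argument that replaces the sample by the invariant measure without any loss and without tail assumptions. The lower bounds hide a random rotation, a device familiar from query complexity, see for example~\cite{SER}.

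\section{Good RCs and their loss function}\label{sec:setting}

\subsection{The dynamics and standing assumptions}

We consider an ergodic Markov process on a Borel set $\X\subset\R^n$ with transition densities $p^t(x,y)$, $t>0$, and invariant probability measure $d\mu=\pi\,dx$, $\pi>0$. The process is reversible, so that
\[
q^t(x,y):=p^t(x,y)/\pi(y)
\]
is symmetric. We fix a lag time $\tau$ and write $p=p^\tau$ and $q=q^\tau$.

A \emph{kernel} is a measurable function $g:\X^2\to\R$, and $\|g\|_1,\|g\|_2$ are its norms in $L^1(\mu\otimes\mu)$ and $L^2(\mu\otimes\mu)$. It is a \emph{Markov kernel} if every $g(x,\cdot)$ is a probability density with respect to $\mu$. We write $\HH=L^2_\mu(\X)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and $g_y=g(\cdot,y)$. An \emph{RC} is any Borel map from $\X$ to a Euclidean space. Expectations of possibly non-measurable quantities are outer expectations.

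\subsection{Lumpability and decomposability}

\begin{definition}[Lumpability \cite{BMKS}]
Let $\xi:\X\to\Z\subset\R^r$ be an RC, and let $p_L(z,\cdot)$, $z\in\Z$, be a measurable family of probability densities on $\X$. The system is \emph{$\varepsilon$-lumpable} with respect to $\xi$ and $p_L$ if
\[
\int_\X\|p(x,\cdot)-p_L(\xi(x),\cdot)\|_{L^1}\,d\mu(x)\le\varepsilon .
\]
\end{definition}

We have absorbed the factor $1/|\Z|$ of~\cite{BMKS} into $\varepsilon$, and we need the condition only at lag $\tau$. An unnormalized nonnegative $p_L$ can be normalized at the price of doubling $\varepsilon$. Let $\bar\mu$ be the law of $\xi$ under $\mu$, and put
\[
q_L(z,y):=p_L(z,y)/\pi(y),\qquad g^L(x,y):=q_L(\xi(y),x).
\]
Since $q$ is symmetric, lumpability is equivalent to the \emph{decomposability} condition \cite[Proposition~3.7]{BMKS}
\begin{equation}\label{eq:dec}
\|q-g^L\|_1\le\varepsilon .
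\end{equation}

\subsection{The differential loss function}

Let $\mathcal C$ be the set of probability measures on $\X^2$ with both marginals equal to $\mu$. For $\nu\in\mathcal C$, the seminorm
\begin{equation}\label{eq:Phi}
\Phi_\nu(u):=\int|u(y)-u(y')|\,d\nu(y,y')\qquad\text{satisfies}\qquad \Phi_\nu(u)\le 2\|u\|_{L^1_\mu}.
\end{equation}
Given an RC $\vartheta$ with law $\bar\mu_\vartheta$, let $\mu_z$ be the conditional law of $\mu$ on the level set $\{\vartheta=z\}$. Then $\nu_\vartheta:=\int\mu_z\otimes\mu_z\,d\bar\mu_\vartheta(z)$ belongs to $\mathcal C$.

\begin{definition}[Loss function]
The \emph{differential decomposability loss} and its Monte Carlo approximation are
\[
\LL(\vartheta):=\int_\X f_\vartheta\,d\mu,\qquad
\LL_M(\vartheta):=\frac1M\sum_{i=1}^M f_\vartheta(x^{(i)}),\qquad
f_\vartheta(x):=\Phi_{\nu_\vartheta}\big(q(x,\cdot)\big),
\]
where $x^{(1)},\dots,x^{(M)}$ are independent with law $\mu$.
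\end{definition}

As in \cite[Corollary~4.7]{BMKS}, the loss measures lumpability up to a factor of two.

\begin{lemma}\label{lem:loss}
The system is $\LL(\vartheta)$-lumpable with respect to every RC $\vartheta$. If it is $\varepsilon$-lumpable with respect to $\xi$, then $\LL(\xi)\le2\varepsilon$.
\end{lemma}
\begin{proof}
For the first claim take $q_L(z,\cdot)=\int q(y',\cdot)\,d\mu_z(y')$, and use Jensen's inequality and the symmetry of $q$. The second follows from \eqref{eq:dec}, \eqref{eq:Phi} and $\Phi_{\nu_\xi}(g^L(x,\cdot))=0$.
\end{proof}

\begin{remark}[Weighting of the level sets]\label{rem:weights}
The level set measures of \cite[eq.~(4)]{BMKS} have total mass $\bar\pi_\vartheta(z)$, the density of $\bar\mu_\vartheta$. The loss built from them uses $\int\omega(z)\,\mu_z\otimes\mu_z\,d\bar\mu_\vartheta(z)$ with $\omega=\bar\pi_\vartheta/|\Z|$ in place of $\nu_\vartheta$. Our choice $\omega=1$ makes the loss invariant under reparametrization of $\vartheta$. Every bounded weight is covered nevertheless. After division by $\|\omega\|_\infty$, the weighted measure is symmetric with marginals at most $\mu$. Adding mass on the diagonal turns it into an element of $\mathcal C$ without changing the integral in~\eqref{eq:Phi}. We bound the error uniformly over $\mathcal C$, so the error bounds apply to the weighted loss after multiplication by $\|\omega\|_\infty$.
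\end{remark}

\section{The width of a reduced model}\label{sec:width}

We now define the quantity that takes over the role of the standard deviation when all candidates are considered at once.

\begin{definition}[Width]
A kernel $h$ with $\|h\|_2<\infty$ is \emph{sub-Gaussian} if
\begin{equation}\label{eq:subg}
\int_\X e^{\langle v,h_y\rangle}\,d\mu(y)\le e^{\|v\|^2/2}\qquad\text{for all }v\in\HH .
\end{equation}
The \emph{width} of a kernel $g$ with $\|g\|_2<\infty$ is
\[
W(g):=\sup_{h\text{ sub-Gaussian}}\ \int_\X\langle h_y,g_y\rangle\,d\mu(y)\in[0,\infty].
\]
We set $W(g)=\infty$ if $\|g\|_2=\infty$. The width of the reduced model is $W_L:=W(g^L)$.
\end{definition}

Expanding \eqref{eq:subg} at $v=0$ gives
\begin{equation}\label{eq:moments}
\int\langle v,h_y\rangle\,d\mu(y)=0,\qquad \int\langle v,h_y\rangle^2\,d\mu(y)\le\|v\|^2 .
\end{equation}

\begin{remark}
In computing $W_L$ we may condition $h_y$ on $\xi(y)$ and project it onto the closed span of the differences $q_L(z,\cdot)-q_L(z',\cdot)$. Both operations preserve \eqref{eq:subg} and the integral to be maximized. Hence $W_L$ depends only on $\bar\mu$ and on the distances $\|p_L(z,\cdot)-p_L(z',\cdot)\|_{L^2_{1/\pi}}$, which is the metric of transition manifold theory~\cite{TM}. For finite $\Z$, it agrees with Fernique's Gaussian functional up to a universal factor by \cite[Corollary~2]{Liu}. We will not need this fact.
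\end{remark}

\begin{proposition}\label{prop:width}
The width satisfies the following bounds.
\begin{enumerate}[label=(\alph*)]
\item If $g(x,y)=1+\sum_{k\ge1}\lambda_k\varphi_k(x)\varphi_k(y)$ with orthonormal $\varphi_k\in\HH$, then $W(g)\le\sum_{k\ge1}|\lambda_k|$.
\item If $z\mapsto q_L(z,\cdot)$ is $\Lambda$-Lipschitz from $\Z\subset\R^r$ to $\HH$ and $s^2:=\E_\mu|\xi-\E_\mu\xi|^2<\infty$, then $W_L\le4\Lambda s\sqrt r$.
\item If $g(x,y)=\int\alpha(u,x)\beta(u,y)\,d\mu(u)$, where $\beta$ is a Markov kernel and $\|\alpha\|_2,\|\beta\|_2<\infty$, then $W(g)^2\le2\|\alpha\|_2^2\log\|\beta\|_2^2$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:width}. Apart from the explicit constants, (a) and (b) are instances of \cite[Corollary~3]{Liu}. Part (c) exploits that transition densities are nonnegative and normalized.

\section{Monte Carlo approximation of the loss function}\label{sec:main}

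\subsection{A single candidate}

We first put the variance estimate of~\cite{BMKS} into a form with universal constants.

\begin{proposition}\label{prop:single}
For every system and every RC $\vartheta$,
\[
\var_\mu(f_\vartheta)\le\LL(\vartheta)\big(2-\LL(\vartheta)\big)\le1 .
\]
If the system is $\varepsilon$-lumpable and $f_L(z):=\Phi_{\nu_\vartheta}(q_L(z,\cdot))$, then $|\var_\mu(f_\vartheta)-\var_\mu(f_L\circ\xi)|\le8\varepsilon$.
\end{proposition}
\begin{proof}
By \eqref{eq:Phi}, $f_\vartheta$ and $f_L$ take values in $[0,2]$, which gives the first claim. The difference of the variances is the covariance of $f_\vartheta-f_L\circ\xi$ and $f_\vartheta+f_L\circ\xi$. The former has $L^1_\mu$-norm at most $2\varepsilon$, and the latter takes values in $[0,4]$.
\end{proof}

\begin{remark}
In \cite[Theorem~5.1]{BMKS} the term linear in $\varepsilon$ carries the factor $\|f_L\circ\xi\|_{L^1_\mu}$. That form is not possible with constants independent of the system. On the unit square with uniform $\mu$, let $\vartheta=\xi=x_1$, $A=\{x_2<a\}$, $p_L=\pi$, and
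$q=\frac12+\frac1{2a}\mathbf 1_{A\times A}+\frac1{2(1-a)}\mathbf 1_{A^c\times A^c}$.
Then $\varepsilon=2a(1-a)$ and $f_L=0$, while $f_\vartheta$ equals $1-a$ on $A$ and $a$ elsewhere. So $\var_\mu(f_\vartheta)=(1-2a)^2\varepsilon/2$, which is not $\mathcal O(\varepsilon^2)$ as $a\to0$.
\end{remark}

\subsection{Sampling requirements for all candidates}

Proposition~\ref{prop:single} says nothing about candidates that depend on the sample. For instance, the RC $y\mapsto(q(x^{(i)},y))_{i\le M}$ has empirical loss zero, whatever its true loss. We therefore consider, for a kernel $g$ with $\|g\|_1<\infty$,
\[
\Delta_M^\pm(g):=\sup_{\nu\in\mathcal C}\ \pm\Big(\frac1M\sum_{i=1}^M\Phi_\nu\big(g(x^{(i)},\cdot)\big)-\int_\X\Phi_\nu\big(g(x,\cdot)\big)\,d\mu(x)\Big),
\]
and set $\Delta_M:=\max\{\Delta^+_M(q),\Delta^-_M(q)\}$. These are random variables, because the $\Phi_\nu$ are uniformly Lipschitz on the separable space $L^1_\mu$, so that countably many $\nu$ suffice. By definition,
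\[
\sup_\vartheta|\LL_M(\vartheta)-\LL(\vartheta)|\le\Delta_M\le2 .
\]
The following theorem is our main result.

\begin{theorem}\label{thm:main}
For every $M\ge1$ and every kernel $g$,
\begin{equation}\label{eq:main}
\E\,\Delta_M^\pm(q)\le4\|q-g\|_1+\frac{2W(g)}{\sqrt M},\qquad
\E\,\Delta_M\le4\|q-g\|_1+\frac{4W(g)}{\sqrt M}.
\end{equation}
In particular, if the system is $\varepsilon$-lumpable, then $\E\,\Delta_M\le4\varepsilon+4W_L/\sqrt M$. Moreover, for $\eta\in(0,1)$, with probability at least $1-\eta$,
\[
\sup_\vartheta\big|\LL_M(\vartheta)-\LL(\vartheta)\big|\le4\varepsilon+\frac{4W_L+\sqrt{2\log(1/\eta)}}{\sqrt M}.
\]
\end{theorem}

In words, about $W_L^2/\delta^2$ starting points determine the entire loss landscape to within $4\varepsilon+\delta$. The reason is that a candidate can only decide which end points are compared with each other, and cannot change how these end points are distributed. The proof is in Appendix~\ref{app:main}.

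\begin{corollary}\label{cor:rates}
Let the system be $\varepsilon$-lumpable with respect to $\xi$ and $p_L$.
\begin{enumerate}[label=(\roman*)]
\item Under the assumptions of Proposition~\ref{prop:width}(b),
\[\E\,\Delta_M\le4\varepsilon+16\Lambda s\sqrt{r/M}.\]
\item Suppose that the reduced model is \emph{Markovian}: $q_L(z,y)=\bar q^\tau(z,\xi(y))$, where the $\bar q^t$ are the transition densities, relative to $\bar\mu$, of a $\bar\mu$-reversible Markov process on $\Z$. If its transfer operator at lag $\tau$ has trace $T<\infty$, then
\[\E\,\Delta_M\le4\varepsilon+4\sqrt{2T\log T/M}.\]
\item Suppose only that $S:=\int\|p_L(z,\cdot)\|^2_{L^2_{1/\pi}}\,d\bar\mu(z)<\infty$. If the loss is formed with $q^t$ for any $t\ge2\tau$, then
\[\E\,\Delta_M\le8\varepsilon+4\sqrt{2S\log S/M}.\]
\end{enumerate}
\end{corollary}
\begin{proof}
Part (i) is immediate. For (ii), apply Proposition~\ref{prop:width}(c) to $\alpha(u,x)=\beta(u,x)=\bar q^{\tau/2}(\xi(u),\xi(x))$. The Chapman--Kolmogorov equation gives $g=g^L$ and $\|\alpha\|_2^2=T$.

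For (iii), let $\alpha(u,x)=q_L(\xi(u),x)$ and $\beta(u,y)=\int q^{t-2\tau}(u,u')\alpha(u',y)\,d\mu(u')$, with $\beta=\alpha$ if $t=2\tau$. Both are Markov kernels. Since the semigroup contracts $L^1_\mu$ and $L^2_\mu$,
\[
\|\beta-q^{t-\tau}\|_1\le\|\alpha-q^\tau\|_1\le\varepsilon,\qquad\|\beta\|_2^2\le\|\alpha\|_2^2=S .
\]
By reversibility, $q^t(x,y)=\int q^\tau(u,x)q^{t-\tau}(u,y)\,d\mu(u)$. The $L^1$-distance between two products of probability densities is at most the sum of the distances between the factors. Hence the kernel $g$ of Proposition~\ref{prop:width}(c) satisfies $\|q^t-g\|_1\le2\varepsilon$ and $W(g)^2\le2S\log S$. Now apply \eqref{eq:main} at lag $t$.
\end{proof}

Parts (ii) and (iii) need no smoothness, and even the reduced dimension is absent from them. Theorem~\ref{thm:main} also controls the outcome of the optimization.

\begin{corollary}\label{cor:erm}
Let the system be $\varepsilon$-lumpable with respect to $\xi$, let $\Theta$ be any set of RCs, and let $\hat\vartheta\in\Theta$ satisfy $\LL_M(\hat\vartheta)\le\inf_\Theta\LL_M+\delta$. Then
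\[
\E\,\LL(\hat\vartheta)\le\inf_\Theta\LL+\delta+4\varepsilon+2W_L/\sqrt M .
\]
If $\xi\in\Theta$, the system is $\hat\varepsilon$-lumpable with respect to $\hat\vartheta$, where $\E\,\hat\varepsilon\le6\varepsilon+\delta+2W_L/\sqrt M$.
\end{corollary}
\begin{proof}
For fixed $\vartheta\in\Theta$ we have $\LL(\hat\vartheta)\le\LL_M(\vartheta)+\delta+\Delta_M^-(q)$ and $\E\,\LL_M(\vartheta)=\LL(\vartheta)$. The claims follow from \eqref{eq:main} and Lemma~\ref{lem:loss}.
\end{proof}

\begin{remark}\label{rem:est}
If the densities $p(x^{(i)},\cdot)$ are replaced by estimates $\hat p_i$, then by \eqref{eq:Phi} every value of $\LL_M$ changes by at most $\frac2M\sum_i\|\hat p_i-p(x^{(i)},\cdot)\|_{L^1}$.
\end{remark}

\subsection{Optimality of the sampling requirements}

One might hope to gain by placing the starting points more carefully, or by using a different estimator. A \emph{method with $M$ starting points} knows $\X$ and $\mu$. It chooses $x^{(1)},\dots,x^{(M)}$ one after the other, as measurable functions of a random seed and the earlier answers, and each time receives the exact function $p(x^{(i)},\cdot)$. It then returns an arbitrary function $\hat\LL$ on the set of RCs. Its \emph{error} is $\E\sup_\vartheta|\hat\LL(\vartheta)-\LL(\vartheta)|$.

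\begin{theorem}\label{thm:lower}
There is a universal $c>0$ such that the following holds for every $M\ge1$ and every method with $M$ starting points.
\begin{enumerate}[label=(\alph*)]
\item For all $\varepsilon,w\ge0$, there is an $\varepsilon$-lumpable system with $W_L\le w$ on which the error is at least $c\min\{1,\varepsilon+w/\sqrt M\}$.
\item If $\Lambda>0$ and $6\le r\le M\le2^{\lfloor r/2\rfloor}$, there is a $0$-lumpable system as in Corollary~\ref{cor:rates}(i), with $s\le1$, on which the error is at least $c\min\{1,\Lambda\sqrt{r/M}\}$.
\item For all $T\ge2$, there is a $0$-lumpable system with a Markovian reduced model of trace at most $T$ on which the error is at least $c\min\{1,\sqrt{T/M}\}$.
\item If the data and the loss are taken at lag $\kappa\tau$ with $1\le\kappa<2$, there is a system that is $0$-lumpable at lag $\tau$ with $S\le2$ on which the error is at least $cM^{-(\kappa-1)/2}$.
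\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Together with Theorem~\ref{thm:main}, part (a) shows that the minimax error over $\varepsilon$-lumpable systems of width at most $w$ is
\[
\min\{1,\ \varepsilon+w/\sqrt M\}
\]
up to universal factors, and that plain Monte Carlo attains it. By (b), Corollary~\ref{cor:rates}(i) is sharp in the stated range. By (c), part (ii) is sharp up to the factor $\sqrt{\log T}$. By (d), the threshold $2\tau$ in part (iii) cannot be lowered.

\section{Examples}\label{sec:examples}

\subsection{Brownian motion with one slow direction}

As in \cite[Section~6.1]{BMKS}, consider $dX^{(1)}=dB^{(1)}$ and $dX^{(i)}=\sigma\,dB^{(i)}$, $2\le i\le n$, on a product of $n$ unit circles, with independent Brownian motions $B^{(i)}$. Take $\xi(x)=x_1$, with Brownian motion on the circle as the reduced model. Bounding the $L^1$-distance of the fast components from equilibrium by the $L^2$-distance, we may take
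\[
\varepsilon^2=\Big(1+2\sum_{k\ge1}e^{-k^2\sigma^2\tau}\Big)^{n-1}-1\le6ne^{-\sigma^2\tau}\qquad\text{if }3ne^{-\sigma^2\tau}\le1 .
\]
Proposition~\ref{prop:width}(a) gives $W_L\le2\sum_{k\ge1}e^{-k^2\tau/2}\le2.6/\sqrt\tau$. Therefore
\[
\E\sup_\vartheta|\LL_M(\vartheta)-\LL(\vartheta)|\le10\sqrt n\,e^{-\sigma^2\tau/2}+\frac{11}{\sqrt{\tau M}} ,
\]
which is trivially true if $3ne^{-\sigma^2\tau}>1$. The dimension affects only the required timescale separation, and it does so logarithmically.

\subsection{Metastable systems}

Suppose that the transfer operator at lag $\tau$ is Hilbert--Schmidt with eigenvalues $1=\lambda_0>\lambda_1\ge\dots\ge0$. Taking for $g$ the spectral expansion of $q$ up to index $K$, Theorem~\ref{thm:main} and Proposition~\ref{prop:width}(a) yield
\[
\E\,\Delta_M\le4\Big(\sum_{k>K}\lambda_k^2\Big)^{1/2}+\frac4{\sqrt M}\sum_{k=1}^K\lambda_k\qquad\text{for every }K .
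\]
Suppose instead that the system is $\varepsilon$-lumpable and that the reduced model is a reversible jump process between $K$ metastable sets. Then $T\le K$, and $M\ge32K\log K/\delta^2$ starting points give $\E\,\Delta_M\le4\varepsilon+\delta$. No lower bound on the weights of the sets is needed.

\section{Discussion and outlook}\label{sec:discussion}

We have determined, up to universal factors, how many starting points are needed in the worst case to approximate the loss of~\cite{BMKS} for all RCs at once. The answer depends only on the lumpability error and the width of the reduced model.

Some questions remain open. We do not know whether the factor $\log T$ in Corollary~\ref{cor:rates}(ii) can be removed. The systems in our lower bounds have jumps and equilibrate instantly on level sets, so better rates may be possible for restricted classes of diffusions. Finally, like~\cite{BMKS}, we count starting points. The number of trajectories needed to estimate each density to the accuracy required in Remark~\ref{rem:est} is a separate problem, as is the cost of the minimization.

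\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Throughout this appendix, $m=(m_1,\dots,m_N)$ is a probability vector with positive entries, and $\mathcal C_m$ is the set of nonnegative $N\times N$ matrices with row and column sums $m$. The vector $\zeta$ is uniform on $\{-1,1\}^M$. The first lemma treats a fixed sample.

\begin{lemma}\label{lem:fixed}
For $t_1,\dots,t_N\in\R^M$ there are $b_1,\dots,b_N\in[-1,1]^M$, depending measurably on $(t_l)$, such that
\begin{equation}\label{eq:fixed}
\E_\zeta\max_{\nu\in\mathcal C_m}\sum_{j,l}\nu_{jl}\sum_{i=1}^M\zeta_i|t_{ji}-t_{li}|\le\sum_l m_l\,b_l\cdot t_l
\end{equation}
and
\begin{equation}\label{eq:b}
\sum_l m_l\,e^{c\cdot b_l}\le e^{|c|^2/2}\qquad\text{for all }c\in\R^M .
\end{equation}
\end{lemma}
\begin{proof}
Let $\psi\in\R^N$. Since the marginals of $\nu$ are fixed, the left-hand side of \eqref{eq:fixed} is at most
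\[
\sum_j m_j\,\E_\zeta\max_l\Big(\sum_i\zeta_i|t_{ji}-t_{li}|-\psi_l\Big)+\sum_l m_l\psi_l .
\]
For a $1$-Lipschitz function $\phi$ and real numbers $A_l,u_l$, we have
\begin{align*}
\max_l\big(A_l+\phi(u_l)\big)+\max_l\big(A_l-\phi(u_l)\big)
&\le\max_{l,l'}\big(A_l+A_{l'}+|u_l-u_{l'}|\big)\\
&=\max_l(A_l+u_l)+\max_l(A_l-u_l).
\end{align*}
Fix $j$ and apply this to $\phi(u)=|t_{ji}-u|$ for $i=1,\dots,M$ in turn, each time conditioning on the other signs. This replaces $|t_{ji}-t_{li}|$ by $t_{li}$, and the result no longer depends on $j$. So the left-hand side of \eqref{eq:fixed} is at most
\[
\inf_\psi\Big(\E_\zeta\max_l(\zeta\cdot t_l-\psi_l)+\sum_lm_l\psi_l\Big)=\max\ \E[\zeta\cdot t_J].
\]
The maximum is over all couplings of $\zeta$ with an index $J$ of law $m$, and the equality is linear programming duality for this finite transport problem. The couplings form a polytope that does not depend on $(t_l)$. Choose the first optimal vertex in a fixed order, which is a measurable choice, and put $b_l=\E[\zeta\mid J=l]$. Then \eqref{eq:fixed} holds. By Jensen's inequality, $\sum_lm_le^{c\cdot b_l}\le\E\,e^{c\cdot\zeta}=\prod_i\cosh c_i\le e^{|c|^2/2}$.
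\end{proof}

The second lemma averages over the sample $\mathbf x=(x^{(1)},\dots,x^{(M)})$. It is the reason why second moments suffice.

\begin{lemma}\label{lem:average}
Let $b_l(\mathbf x)\in[-1,1]^M$ be measurable and satisfy \eqref{eq:b} for every $\mathbf x$. Define $h_l\in\HH$ by
\[
\langle v,h_l\rangle=\E\big[c_v(\mathbf x)\cdot b_l(\mathbf x)\big],\qquad c_v(\mathbf x):=M^{-1/2}\big(v(x^{(i)})\big)_{i\le M},\qquad v\in\HH .
\]
Then $\sum_lm_le^{\langle v,h_l\rangle}\le e^{\|v\|^2/2}$ for all $v\in\HH$.
\end{lemma}
\begin{proof}
Since $\E|c_v|^2=\|v\|^2$, the functional defining $h_l$ is bounded. For $v\ne0$, the number $\rho:=\E|c_v|$ lies in $(0,\|v\|]$. Let $\tilde\E$ denote expectation under the probability measure with density $|c_v|/\rho$ with respect to $\mu^{\otimes M}$. Then $\langle v,h_l\rangle=\tilde\E[\tilde c\cdot b_l]$, where $\tilde c=\rho\,c_v/|c_v|$ has constant length $\rho$. By Jensen's inequality and \eqref{eq:b},
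\[
\sum_lm_le^{\langle v,h_l\rangle}\le\tilde\E\sum_lm_le^{\tilde c\cdot b_l}\le e^{\rho^2/2}\le e^{\|v\|^2/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $W(g)<\infty$. For any two integrable kernels, \eqref{eq:Phi} gives $|\Phi_\nu(g(x,\cdot))-\Phi_\nu(g'(x,\cdot))|\le2\|g(x,\cdot)-g'(x,\cdot)\|_{L^1_\mu}$. Using this in both the sum and the integral, we obtain
\begin{equation}\label{eq:stab}
\E\max_\pm\big|\Delta_M^\pm(g)-\Delta_M^\pm(g')\big|\le4\|g-g'\|_1 .
\end{equation}

Let $B_1,\dots,B_N$ partition $\X$, up to a null set, into sets of measures $m_l>0$. Let $g_l\in\HH$ be the $\mu$-average of $g_y$ over $y\in B_l$, and put $g'(x,y)=g_l(x)$ for $y\in B_l$. Then
\[
\Phi_\nu(g'(x,\cdot))=\sum_{j,l}\nu(B_j\times B_l)\,|g_j(x)-g_l(x)|,
\]
and the matrix $(\nu(B_j\times B_l))$ lies in $\mathcal C_m$. Symmetrization with an independent copy of the sample yields
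\[
\E\,\Delta_M^\pm(g')\le\frac2M\,\E\,\E_\zeta\max_{\nu\in\mathcal C_m}\sum_{j,l}\nu_{jl}\sum_i\zeta_i\big|g_j(x^{(i)})-g_l(x^{(i)})\big| .
\]
Apply Lemma~\ref{lem:fixed} with $t_l=(g_l(x^{(i)}))_{i\le M}=\sqrt M\,c_{g_l}(\mathbf x)$, and let $h_l$ be as in Lemma~\ref{lem:average}. By that lemma, the kernel with $h_y=h_l$ for $y\in B_l$ is sub-Gaussian. Hence
\[
\E\,\Delta_M^\pm(g')\le\frac2{\sqrt M}\sum_lm_l\langle g_l,h_l\rangle=\frac2{\sqrt M}\int\langle g_y,h_y\rangle\,d\mu(y)\le\frac{2W(g)}{\sqrt M}.
\]
Along a refining sequence of partitions that generates the Borel sets, $\|g-g'\|_1\to0$ by martingale convergence. So \eqref{eq:stab} gives $\E\,\Delta_M^\pm(g)\le2W(g)/\sqrt M$.

The diagonal coupling shows that $\Delta_M^\pm(g)\ge0$, so the larger of the two is at most their sum. Applying \eqref{eq:stab} to $q$ and $g$ now proves both inequalities in \eqref{eq:main}. For a lumpable system, take $g=g^L$ and use \eqref{eq:dec}.

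Finally, changing one starting point changes $\Delta_M$ by at most $2/M$. The bounded differences inequality~\cite{BLM} gives $\mathbb P(\Delta_M>\E\,\Delta_M+u)\le e^{-Mu^2/2}$, which is the last claim.
\end{proof}

\section{Proof of Proposition~\ref{prop:width}}\label{app:width}

Fix a sub-Gaussian kernel $h$. We use the following variant of the bound in~\cite{RZ}.

\begin{lemma}\label{lem:entropy}
Let $(U,Y)$ be a random pair with $Y\in\X$, and let $D<\infty$ be the relative entropy of its law with respect to $\operatorname{Law}(U)\otimes\mu$. If $V$ is a square integrable $\HH$-valued function of $U$ and $\langle h_Y,V\rangle$ is integrable, then
\[
\E\langle h_Y,V\rangle\le\sqrt{2D\,\E\|V\|^2}.
\]
\end{lemma}
\begin{proof}
For $\lambda>0$ put $F=\lambda\langle h_Y,V\rangle-\lambda^2\|V\|^2/2$. By \eqref{eq:subg}, the integral of $e^F$ under $\operatorname{Law}(U)\otimes\mu$ is at most one. The variational formula for relative entropy~\cite{BLM} therefore gives $\E F\le D$. Optimize over $\lambda$.
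\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:width}]
(a) By \eqref{eq:moments} and the Cauchy--Schwarz inequality,
\[
\int\langle h_y,g_y\rangle\,d\mu(y)=\sum_k\lambda_k\int\varphi_k(y)\langle\varphi_k,h_y\rangle\,d\mu(y)\le\sum_k|\lambda_k| .
\]

(b) Let $Y\sim\mu$, $Z=\xi(Y)$ and $G=q_L(Z,\cdot)=g^L_Y$. If $s=0$, then $G$ is constant and $W_L=0$. Otherwise, let $B$ be an independent Brownian motion in $\R^r$, and put
\[
U_j=Z+B_{4^{-j}s^2/r},\qquad G_j=\E[G\mid U_1,\dots,U_j]\quad(j\ge1),\qquad G_0=\E\,G .
\]
A conditional variance is half the mean squared distance between two conditionally independent copies. So the conditional variance of $G$ is at most $\Lambda^2$ times that of $Z$. Using $U_j$ as an estimator of $Z$ for $j\ge1$, we get
\[
\E\|G-G_j\|^2\le\Lambda^2s^24^{-j}\qquad(j\ge0).
\]
Thus $G=G_0+\sum_{j\ge1}V_j$ in $L^2$, where $V_j=G_j-G_{j-1}$ satisfies $\E\|V_j\|^2\le\Lambda^2s^24^{1-j}$.

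The vector $(U_1,\dots,U_{j-1})$ arises from $U_j$ by adding noise that is independent of $(Y,U_j)$. Also, $U_j$ has total variance $(1+4^{-j})s^2$, and isotropic Gaussians maximize entropy for given total variance. The mutual information therefore satisfies
\[
I(Y;U_1,\dots,U_j)=I(Y;U_j)\le\tfrac r2\log(1+4^j)\le\tfrac r2\,j\log5 .
\]
By \eqref{eq:moments}, $\E\langle h_Y,G_0\rangle=0$. Lemma~\ref{lem:entropy} and $\sum_{j\ge1}2^{-j}\sqrt j\le\sqrt2$ now give
\[
\E\langle h_Y,G\rangle\le\Lambda s\sqrt{r\log5}\,\sum_{j\ge1}2^{1-j}\sqrt j\le\Lambda s\sqrt{8r\log5}\le4\Lambda s\sqrt r .
\]

(c) Let $(U,Y)$ have density $\beta$ with respect to $\mu\otimes\mu$, and let $V=\alpha(U,\cdot)$. Then $U\sim\mu$ and $\E\|V\|^2=\|\alpha\|_2^2$. By Fubini's theorem, which applies because $h,\alpha,\beta$ are square integrable, $\E\langle h_Y,V\rangle=\int\langle h_y,g_y\rangle\,d\mu(y)$. Jensen's inequality gives $D=\E\log\beta(U,Y)\le\log\|\beta\|_2^2$. The claim follows from Lemma~\ref{lem:entropy}.
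\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

All four parts use one family of systems, with parameters
\[
d\ge3,\qquad K\ge1,\qquad 0<a\le\tfrac18,\qquad 0<\gamma\le\tfrac12 .
\]
Let $k(u,v)$ be the heat kernel of the unit sphere $\mathbb S\subset\R^d$ relative to the uniform probability measure, at the time at which its first nontrivial eigenvalue is $\lambda_1=a/\sqrt d$. We write $k_v=k(\cdot,v)$.

\begin{lemma}\label{lem:heat}
For all $v,v'\in\mathbb S$,
\[
\|k_v-1\|_{L^2}^2\le2a^2,\qquad
\tfrac a2|v-v'|\le\|k_v-k_{v'}\|_{L^1}\le\|k_v-k_{v'}\|_{L^2}\le2a|v-v'| .
\]
The trace of $k$ is at most $\sum_{\ell\ge0}(a\sqrt d)^\ell$.
\end{lemma}
\begin{proof}
The expansion in spherical harmonics is $k(u,v)=\sum_{\ell\ge0}\lambda_\ell N_\ell P_\ell(u\cdot v)$. Here $\lambda_\ell=\lambda_1^{\ell(\ell+d-2)/(d-1)}\le\lambda_1^\ell$, the multiplicities satisfy $N_\ell\le d^\ell$, and $P_\ell$ is a polynomial of degree $\ell$ with $|P_\ell|\le P_\ell(1)=1$ on $[-1,1]$. This gives the trace bound, and also $\|k_v-1\|_{L^2}^2=\sum_{\ell\ge1}\lambda_\ell^2N_\ell\le\sum_{\ell\ge1}a^{2\ell}\le2a^2$.

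Markov's inequality for polynomials gives $|P_\ell'|\le\ell^2$ on $[-1,1]$. The degree $\ell$ component of $k_v-k_{v'}$ therefore has squared $L^2$-norm
\[
2\lambda_\ell^2N_\ell\big(1-P_\ell(v\cdot v')\big)\le\ell^2a^{2\ell}|v-v'|^2\le16^{1-\ell}a^2|v-v'|^2\qquad(\ell\ge1).
\]
Summing proves the upper bound, and shows that the components of degree at least two together have norm at most $a|v-v'|/\sqrt{15}$. The component of degree one is $u\mapsto a\sqrt d\,u\cdot(v-v')$. For a standard Gaussian vector $G\in\R^d$ and uniform $u\in\mathbb S$, we have $0.79\le\E|G_1|=\E|G|\,\E|u_1|\le\sqrt d\,\E|u_1|$. So this component has $L^1$-norm at least $0.79\,a|v-v'|$. As $0.79-1/\sqrt{15}>\frac12$, the lower bound follows.
\end{proof}

Let $\X$ consist of $2K$ disjoint congruent spherical shells in $\R^d$, with uniform $\mu$. (A product with a cube makes $n$ as large as desired and changes nothing below.) A point $x\in\X$ has a shell label $(j,b)\in\{1,\dots,K\}\times\{0,1\}$ and a direction $u\in\mathbb S$. For $R=(R_1,\dots,R_K)\in O(d)^K$, define
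\[
\xi_R(x)=\begin{cases}(j,u)&\text{if }b=0,\\ (j,R_ju)&\text{if }b=1.\end{cases}
\]
The reduced process on $\{1,\dots,K\}\times\mathbb S$ performs Brownian motion in its second component, and is redrawn from the uniform distribution at the events of a Poisson process. We choose the two speeds so that
\[
\bar q^\tau\big((j,v),(j',v')\big)=1-\gamma+\gamma K\,\mathbf 1_{j=j'}\,k(v,v') .
\]
The kernels $q_R^t(x,y)=\bar q^t(\xi_R(x),\xi_R(y))$ define a reversible ergodic system. It is $0$-lumpable with respect to $\xi_R$, and its reduced model is Markovian. Denote its loss by $\LL^R$.

\begin{lemma}\label{lem:hidden}
If $Kd\ge2M$, every method with $M$ starting points has error at least $\gamma a/16$ on one of the systems $q_R$.
\end{lemma}
\begin{proof}
We first evaluate the candidate $\xi_{R'}$ in the system $q_R$. Given $\xi_{R'}=(j,v)$, the label $b$ is uniform, and $\xi_R$ equals $(j,v)$ if $b=0$ and $(j,v')$ with $v'=R_jR_j'^\top v$ if $b=1$. Two points drawn from $\nu_{\xi_{R'}}$ have different labels $b$ with probability $\frac12$. In that case their columns of $q_R$ are at $L^1_\mu$-distance $\gamma\|k_v-k_{v'}\|_{L^1}$. By Lemma~\ref{lem:heat} and $|v-v'|\ge1-v\cdot v'$, averaging over $j$ and $v$ gives
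\begin{equation}\label{eq:sep}
\LL^R(\xi_{R'})\ge\frac{\gamma a}4\Big(1-\frac1{Kd}\sum_j\tr(R_jR_j'^\top)\Big),\qquad\text{whereas}\qquad\LL^{R'}(\xi_{R'})=0 .
\end{equation}

Now let the $R_j$ be independent and Haar distributed. Since $k$ is rotation invariant, the transition density from a point with data $(j,b,u)$ is determined by $R_j^\top u$ if $b=0$, and by $R_ju$ if $b=1$. Each answer is thus a function of the starting point and one pair $(v,R_jv)$. Let $\mathcal F$ be generated by the seed and these $M$ pairs, and let $V_j$ be the span of the vectors $v$ that belong to the label $j$. Then $\sum_j\dim V_j\le M$.

Conditioning a Haar distributed orthogonal map on the image or the preimage of one vector leaves it Haar distributed between the orthogonal complements. By induction over the starting points, the $R_j$ are therefore independent given $\mathcal F$, and $R_j$ is uniform among the orthogonal maps with the revealed restriction to $V_j$. In particular, $\E[R_j\mid\mathcal F]$ is an isometry on $V_j$ and vanishes on $V_j^\perp$.

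Let $R'$ be a conditionally independent copy of $R$ given $\mathcal F$. Then $\E[\tr(R_jR_j'^\top)\mid\mathcal F]=\dim V_j$, and \eqref{eq:sep} gives $\E\,\LL^R(\xi_{R'})\ge\gamma a/8$. With the same seed, the method chooses the same points and returns the same $\hat\LL$ for $R$ and for $R'$. Hence
\[
\sup_\vartheta|\hat\LL(\vartheta)-\LL^R(\vartheta)|+\sup_\vartheta|\hat\LL(\vartheta)-\LL^{R'}(\vartheta)|\ge\LL^R(\xi_{R'}).
\]
The seed has the same joint law with $R$ as with $R'$, so the two terms on the left have the same expectation. The error averaged over $R$ is thus at least $\gamma a/16$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In each case we choose parameters with $Kd\ge2M$ and apply Lemma~\ref{lem:hidden}.

(a) Take $K=1$, $d=2M+1$ and $\gamma=\frac12$, so that the error is at least $a/32$. By Lemma~\ref{lem:heat}, $\|q_R-1\|_1\le a$. The system is therefore $a$-lumpable with the reduced model $p_L=\pi$, which has width zero. If $\varepsilon>0$, we may thus take $a=\min\{\frac18,\varepsilon\}$.

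The system is also $0$-lumpable with a reduced model that is $a$-Lipschitz on $\mathbb S$, with $s=1$. By Proposition~\ref{prop:width}(b), this model has width at most $4a\sqrt d\le7a\sqrt M$. If $w>0$, we may thus take $a=\min\{\frac18,w/(7\sqrt M)\}$. The larger of the two choices proves the claim.

(b) Take $d=\lfloor r/2\rfloor$, $K=\lceil2M/d\rceil$ and $a=\frac18$. Then $K\le M\le2^d$ and $K\le9M/r$. By comparing volumes, the unit ball of $\R^d$ contains points $c_1,\dots,c_K$ at mutual distance at least $\frac12$. Identify $(j,v)$ with $z=\frac12(c_j,v)\in\R^{2d}\subset\R^r$, so that $s\le1$.

For two points $z,z'$ with the same label $j$, Lemma~\ref{lem:heat} bounds $\|q_L(z,\cdot)-q_L(z',\cdot)\|$ by $2a\gamma\sqrt K|v-v'|\le\gamma\sqrt K|z-z'|$. For different labels this distance is at most $2\gamma\sqrt K$, while $|z-z'|\ge\frac14$. The reduced model is therefore $8\gamma\sqrt K$-Lipschitz. Take $\gamma=\min\{\frac12,\Lambda/(8\sqrt K)\}$. The error is at least $\gamma/128\ge c\min\{1,\Lambda\sqrt{r/M}\}$.

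(c) Take $K=\lfloor T\rfloor$, $d=\max\{3,\lceil2M/K\rceil\}$, $\gamma=\frac12$ and $a=1/(8\sqrt d)$. By Lemma~\ref{lem:heat}, the reduced trace is at most $\frac12+\frac K2\cdot\frac87\le T$. The error is at least $1/(256\sqrt d)$, and $d\le3+4M/T$.

(d) Take $K=1$ and $d=2M+1$, with $\gamma=\frac12$ and $a=\frac18$ at lag $\tau$. Then $S\le1+2a^2\le2$. At lag $\kappa\tau$ the kernel has the same form, with parameters $\gamma'=2^{-\kappa}$ and
\[
a'=\sqrt d\,(8\sqrt d)^{-\kappa}=8^{-\kappa}d^{-(\kappa-1)/2}\le\tfrac18 .
\]
The error is at least $\gamma'a'/16\ge cM^{-(\kappa-1)/2}$.
\end{proof}

\end{document}
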